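\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\proofend}{\hfill$\Box$\par\medskip}

\title{\LARGE \bf
Gaussian Learning-Without-Recall from Secondhand Truth:\\
Sharp Rates and an Exact Threshold
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}

We study memoryless Bayesian agents with Gaussian beliefs in a changing network of outdegree at most $d$. Wang and Chazelle proved that if every agent hears the truth directly once every $\kappa$ steps, then the agents learn it, and their bias is $O(t^{-1/(2d\kappa)})$. We ask only that each of the $n$ agents lie within $r$ hops of the truth in the union of the graphs over each window of $\kappa$ steps, and we let an adversary pick the graphs after seeing the beliefs. We prove an almost sure rate of $O(t^{-\beta})$, where $\beta=\frac{1}{d\kappa}(1+\frac{nd\kappa}{r-1})^{1-r}$, up to the usual barrier of $1/2$ on the exponent. For $r=1$ this reads $\beta=1/(d\kappa)$ and is optimal. For every other fixed $r$ it is optimal within a factor that tends to $1$ as $n$ grows. We also determine how rare the contact with the truth may be: windows that start at times $t_k$ guarantee truthful consensus if and only if $\sum_k k^{r-1}/t_k^r$ diverges. In particular, a positive frequency of contact is not needed.
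\end{abstract}

\bigskip

\section{Introduction}

Few people have direct access to the source of what they know. Most hear of it through others, who have mixed it with opinions of their own, and whom they listen to often depends on what they already believe. Can a group still learn the truth in this way? What does each intermediary cost? How long may the group be cut off from the source?

We answer these questions in the Learning-Without-Recall model of Rahimian and Jadbabaie~\cite{rj}, where each agent applies Bayes' rule to her current belief and her latest signals and remembers nothing else. With Gaussian beliefs, the rule is a noisy form of DeGroot averaging~\cite{degroot} in which an agent grows more confident with every signal she receives, whether or not it tells her anything new.

The closest earlier work is that of Wang and Chazelle~\cite{wc}, who introduced the dynamic Gaussian model used here; see also~\cite{cw}. Their {\em truth-hearing assumption} requires every agent to listen to the truth at least once in every $\kappa=\lfloor 1/\gamma\rfloor$ consecutive steps. For graph sequences independent of the noise, they prove almost sure convergence to the truth. They bound the expected means by $O(t^{-\gamma/2d})$, where $d$ is the maximum outdegree, and remark that the exponent can be raised to $(1-\eps)\gamma/d$. They also show that hearing the truth infinitely often does not suffice, and on this ground describe their assumption as necessary.

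We strengthen this theorem in four ways. First, direct access is replaced by a path of at most $r$ edges in each time window. The case $r=n$ is plain connectivity, under which a single agent may be the only one ever to hear the truth. Second, the network may react to the beliefs. Third, the rate holds almost surely and in every moment, with an exponent that is optimal for $r=1$ and asymptotically optimal in $n$ for every fixed $r$. Fourth, the windows may have arbitrary lengths, and we characterize the schedules that guarantee learning. It suffices, for instance, that all agents hear the truth at prime times.

Two monotonicity properties drive the proofs. The first says that an agent's distance below a fixed ceiling, multiplied by her precision, never decreases in the absence of noise. It leads to a logarithmic potential that is insensitive to the agents' unequal speeds. The second allows us to sum the noise by parts along each sample path, so we do not need the network to be independent of it.

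\medskip
\noindent
\textbf{Further background.} \
Connectivity over time windows is a standard hypothesis for averaging systems~\cite{moreau}. For noisy averaging with decreasing gains, Huang~\cite{huang} derived mean square consensus on jointly connected digraphs from the ergodicity of backward products. Like~\cite{huang,wc}, we treat the matrix products first and the noise second. Chen et al.~\cite{chen} studied the critical growth of the connectivity windows when the gain is chosen by a designer. In our setting each agent has her own gain, and the network controls it. On a fixed network with stubborn agents, Hunter and Zaman~\cite{hunter} obtained convergence rates in terms of an eigenvalue. Krishnamurthy and Rojas~\cite{kr} found that learning slows down sharply along a chain of Kalman filters, and Popescu and Vaidya~\cite{pv} analyzed averaging combined with attraction to an external truth. Lepsveridze and Mossel~\cite{lm} recently proved a sharp polylogarithmic threshold for a related problem, the convergence of a single sequence whose terms are weighted averages of all earlier ones.

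\medskip
\noindent
\textbf{Organization.} \
Section~\ref{sec:model} describes the model, states the results, and proves the two monotonicity properties. Section~\ref{sec:mean} bounds the noiseless dynamics. Section~\ref{sec:real} adds the noise and then builds the networks that show the results to be sharp.

\bigskip

\section{Preliminaries}\label{sec:model}

\subsection{The Model}

We follow~\cite{wc}. The {\em agents} are $1,\dots,n$. An additional node $0$ holds the truth, which we take to be $x_{t,0}=0$. At time $t=0,1,\dots$, agent $i$ has the belief $\mathcal N(x_{t,i},1/\tau_{t,i})$. The initial means are arbitrary real numbers, and $\tau_{0,i}=\tau_0>0$.

A {\em network} is a sequence $(G_t)_{t\ge0}$ of directed graphs on $\{0,\dots,n\}$, with no edge leaving $0$. An edge $(i,j)$ means that $i$ listens to $j$. We write $\Gamma_{t,i}$ for the set of nodes that $i$ listens to at time $t$, and $d_{t,i}=|\Gamma_{t,i}|$. Loops are permitted, and an agent may listen to no one. The integer $d$ is an upper bound on all the $d_{t,i}$; one can always take $d=n+1$.

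\subsection{Signals and Updates}

At time $t$, agent $j$ draws a sample from her belief, and her listeners receive it with added noise $\mathcal N(0,\sigma^2)$, where $\sigma>0$. Her signal is thus $x_{t,j}+v_{t,j}$, with $v_{t,j}\sim\mathcal N(0,\sigma^2+1/\tau_{t,j})$. The signal $v_{t,0}$ of the truth may be either $\mathcal N(0,\sigma^2)$ or identically zero; our results hold under both conventions.

Put $\rho=\sigma^2\tau_0$ and $p_{t,i}=\sigma^2\tau_{t,i}$. Bayes' rule with likelihood variance $\sigma^2$ gives $p_{0,i}=\rho$ and
\begin{equation}\label{eq:single}
\begin{split}
p_{t+1,i}&=p_{t,i}+d_{t,i},\\
p_{t+1,i}\,x_{t+1,i}&=p_{t,i}\,x_{t,i}+\sum_{j\in\Gamma_{t,i}}(x_{t,j}+v_{t,j}).
\end{split}
\end{equation}

A network is {\em fixed} if it is deterministic. It is {\em adaptive} if $G_t$ may depend on everything that happened before the signals of time $t$ are drawn. Formally, there is a filtration $(\mathcal F_t)$ such that $G_t$ and the $v_{s,j}$ with $s<t$ are $\mathcal F_t$-measurable and, given $\mathcal F_t$, the variables $v_{t,0},\dots,v_{t,n}$ are independent with the laws above. This covers fixed networks and random networks independent of the noise. It also covers agents who seek out those closest to their own opinion.

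\subsection{The Dynamics in Matrix Form}

Let $\bm x_t=(x_{t,1},\dots,x_{t,n})^T$ be the {\em mean process}, let $P_t=\mathrm{diag}(p_{t,i})$, and let $A_t$ be the $n\times n$ adjacency matrix of $G_t$ restricted to the agents. With $\eta_{t,i}=\sum_{j\in\Gamma_{t,i}}v_{t,j}$ and $B_t=P_{t+1}^{-1}(P_t+A_t)$,
\begin{equation}\label{eq:noisy}
\bm x_{t+1}=B_t\bm x_t+P_{t+1}^{-1}\bm\eta_t .
\end{equation}
The matrix $B_t$ is nonnegative, with row sums at most $1$. We set $B_{t:s}=B_{t-1}\cdots B_s$ and $B_{t:t}=I$. On a fixed network, the {\em expected mean process} is $\mathbb E\,\bm x_t=B_{t:0}\bm x_0$.

A norm without a subscript is the infinity norm, so that $\|B_{t:s}\|=\|B_{t:s}\bm 1\|$. Inequalities between vectors or matrices are entrywise. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

\subsection{Our Results}

The system reaches {\em truthful consensus} if $\bm x_t\to\bm 0$ and $\tau_{t,i}\to\infty$ for all $i$. A {\em schedule} is a sequence of integers $0=t_0<t_1<\cdots$. Its $k$-th {\em window} is $[t_k,t_{k+1})$, and $H_k$ is the union of the graphs $G_t$ over that window. Fix an integer $1\le r\le n$.

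\bigskip
\noindent
{\em $r$-hop assumption}: For every $k\ge 0$, each agent has a path to node $0$ in $H_k$ with at most $r$ edges.
\bigskip

The paths may change from one window to the next, and their edges may appear in any order within a window. The truth-hearing assumption of~\cite{wc} implies the case $r=1$, $t_k=k\kappa$. Define $\beta=1/(d\kappa)$ if $r=1$, and
\begin{equation}\label{eq:beta}
\beta=\frac1{d\kappa}\Bigl(1+\frac{nd\kappa}{r-1}\Bigr)^{-(r-1)}\quad\text{if } r\ge2 .
\end{equation}
Note that $\beta<1/2$ unless $r=1$ and $d\kappa\le2$.

\medskip
\begin{theorem}\label{thm:rate}
Suppose that an adaptive network satisfies the $r$-hop assumption with $t_k=k\kappa$. Then the system reaches truthful consensus almost surely. If $\beta<1/2$, there is a random variable $X$, with finite moments of all orders, such that
$$\|\bm x_t\|\le X\,t^{-\beta}\qquad\text{for all } t\ge1 .$$
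If $\beta\ge1/2$, the same holds with any exponent below $1/2$. In both cases, $\|\mathbb E\,\bm x_t\|=O(t^{-\beta})$ if the network is fixed.
\end{theorem}

\medskip
\begin{theorem}\label{thm:sharp}
Let $n\ge d+r-1$. Put $m=\lfloor (n-d)/(r-1)\rfloor$ if $r\ge2$ and $m=1$ if $r=1$. Assume that $d\kappa m\ge2$, and let
$$\lambda=(d\kappa)^{-r}\,m^{-(r-1)} .$$
There is a fixed network of outdegree $d$, satisfying the $r$-hop assumption with $t_k=k\kappa$, for which $\|B_{t:0}\|\ge c\,t^{-\lambda}$ for $t\ge1$ and, for every $\bm x_0$,
$$\limsup_{t\to\infty}\,t^{\lambda}\|\bm x_t\|>0\quad\text{almost surely.}$$
\end{theorem}
\medskip

For $r=1$ we have $\lambda=\beta$. For fixed $r$ and $d$, the ratio $\lambda/\beta$ tends to $1$ as $n\to\infty$, uniformly in $\kappa$. The worst-case exponent for $r\ge2$ is therefore
$$(1+o(1))\,\frac{(r-1)^{r-1}}{(d\kappa)^r\,n^{r-1}} .$$
So the size of the group does not affect the exponent under direct access, but each intermediary costs a factor proportional to $n$. Under plain connectivity, with $d\le n$ and $d\kappa\ge2$, the worst-case exponent lies between $e^{-1}(d\kappa+1)^{-n}$ and $(d\kappa)^{-(n-d+1)}$: take $r=n$ in the first theorem and $r=n-d+1$ in the second. We do not determine the exact exponent at finite $n$ when $r\ge2$.

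The last result imposes no regularity on the schedule.

\medskip
\begin{theorem}\label{thm:threshold}
Let $1\le r\le n$ and let $(t_k)$ be a schedule. If
\begin{equation}\label{eq:series}
\sum_{k\ge1}\frac{k^{r-1}}{t_k^{\,r}}=\infty,
\end{equation}
then every adaptive network satisfying the $r$-hop assumption reaches truthful consensus almost surely. If the series converges, then there is a fixed network of outdegree $1$ that satisfies the assumption and on which, for every $\bm x_0$, truthful consensus has probability zero.
\end{theorem}
\medskip

For example, if $t_k$ is of order $k(\ln k)^a$, then learning is guaranteed exactly when $a\le1/r$. For $r=1$ the condition is $\sum 1/t_k=\infty$. The reciprocals of the primes have an infinite sum, so hearing the truth at prime times is enough, although these times have density zero. The counterexample of~\cite{wc} thus shows that some quantitative assumption is needed, but positive frequency is more than is needed.

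\subsection{Useful Inequalities}

Since $B_t\ge P_{t+1}^{-1}P_t$, we have $B_{t:s}\ge P_t^{-1}P_s$. Hence $\rho P_s^{-1}\bm 1\le B_{s:0}\bm 1$, and for $s\le t$,
\begin{equation}\label{eq:restart}
\|B_{t:0}\|\ge\frac{\rho}{\rho+ds}\,\|B_{t:s}\|,
\qquad
\|B_{t:0}\|\ge\frac{\rho}{p_{t,i}} .
\end{equation}

\begin{lemma}\label{lem:mono}
(a) Let $s<t$, $\bm 0\le\bm z_s\le M\bm 1$, and $T\ge\max_ip_{t,i}$. For $u\ge s$, put $\bm z_u=B_{u:s}\bm z_s$ and $F_{u,i}=p_{u,i}(M-z_{u,i})$. Then $F_{u,i}$ is nonnegative and nondecreasing in $u$. If $(i,j)$ is an edge of one of $G_s,\dots,G_{t-1}$, then
$$F_{t,i}-F_{s,i}\ge\begin{cases}M&\text{if } j=0,\\ F_{s,j}/T&\text{if } j>0.\end{cases}$$
(b) For all $t,i,j$, the ratio $(B_{t:u})_{ij}/p_{u,j}$ is nonincreasing in $u\le t$.
\end{lemma}

\medskip
\noindent{\em Proof.}
The matrices $B_u$ are substochastic, so $\bm 0\le\bm z_u\le M\bm 1$. With $z_{u,0}=0$, the definition of $B_u$ gives
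$$F_{u+1,i}=F_{u,i}+\sum_{j\in\Gamma_{u,i}}(M-z_{u,j}).$$
Every term of the sum is nonnegative, so $F_{u,i}$ is nondecreasing. The term $j=0$ equals $M$. For $s\le u<t$, a term with $j>0$ equals $F_{u,j}/p_{u,j}\ge F_{s,j}/T$. This proves (a). Part (b) follows from $B_{t:u}=B_{t:u+1}B_u\ge B_{t:u+1}P_{u+1}^{-1}P_u$.
\proofend

We also need a dyadic form of~\eqref{eq:series}. For a nonnegative sequence $f$, put $\bar f_j=\sum_{i\le j}2^{i-j}f_i$. By the triangle inequality in $\ell^q$,
\begin{equation}\label{eq:young}
\|\bar f\|_q\le2\|f\|_q\qquad(q\ge1).
\end{equation}
For $j\ge0$, let $N_j$ be the number of $t_k$ in $[2^j,2^{j+1})$, and let $a_j=N_j/2^j$. The corresponding indices $k$ are $N_j$ distinct positive integers, each at most $N_0+\dots+N_j=2^j\bar a_j$. Their contribution to the series in~\eqref{eq:series} is therefore at least $a_j^r/(r2^r)$ and at most $a_j\bar a_j^{\,r-1}\le\bar a_j^{\,r}$. By~\eqref{eq:young},
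\begin{equation}\label{eq:dyadic}
\sum_{k\ge1} k^{r-1}/t_k^{\,r}=\infty
\iff
\sum_{j\ge0}a_j^r=\infty .
\end{equation}

\bigskip

\section{The Expected Mean Process}\label{sec:mean}

This section bounds the products $B_{t:s}$, which on a fixed network govern the expected means. Both lemmas are deterministic, so they also apply to each realization of an adaptive network.

\medskip
\begin{lemma}\label{lem:rate}
Under the $r$-hop assumption with $t_k=k\kappa$,
$$\|B_{t:s}\|\le C\Bigl(\frac{s+1}{t+1}\Bigr)^{\beta}\qquad(0\le s\le t),$$
where $C$ depends only on $n,r,d,\kappa,\rho$.
\end{lemma}

\medskip
\noindent{\em Proof.}
Put $D=d\kappa$ and $T_k=\rho+Dk$, so that $p_{k\kappa,i}\le T_k$. Fix $0\le k_0\le k_1$ and let $L=\ln(T_{k_1}/T_{k_0})$. All sums over $k$ below run over $k_0\le k<k_1$, and no constant depends on $k_0$ or $k_1$. For every fixed $b\ge0$,
\begin{equation}\label{eq:harmonic}
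\sum_k\frac1{T_{k+1}+b}=\frac LD+O(1).
\end{equation}
Let $\bm z_t=B_{t:k_0\kappa}\bm 1$ and $M_k=\|\bm z_{k\kappa}\|$. It suffices to prove that $M_{k_1}\le Ce^{-\beta L}$. Indeed, we then take $k_0=\lceil s/\kappa\rceil$ and $k_1=\lfloor t/\kappa\rfloor$; if these satisfy $k_1<k_0$, then $t-s<\kappa$ and the lemma is trivial.

\smallskip
{\em Step 1: gaps below the maximum.} Define
$$g_{k,i}=p_{k\kappa,i}(M_k-z_{k\kappa,i})\quad(i>0),\qquad g_{k,0}=T_kM_k .$$
Then $0\le g_{k,i}\le g_{k,0}$, and $g_{k,i}=0$ for at least one agent. Let $\delta_k=T_{k+1}(M_k-M_{k+1})\ge0$. Apply Lemma~\ref{lem:mono}(a) to the $k$-th window, with $M=M_k$ and $T=T_{k+1}$. Lowering the ceiling from $M_k$ to $M_{k+1}$ at the end of the window reduces each $F_{(k+1)\kappa,i}$ by at most $\delta_k$. Hence, for every edge $(i,j)$ of $H_k$, including those with $j=0$,
\begin{equation}\label{eq:gap}
g_{k+1,i}\ge g_{k,i}+\frac{g_{k,j}}{T_{k+1}}-\delta_k .
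\end{equation}
Let $S_k$ be the set of nodes that have a path to $0$ in $H_k$ with at most $r-1$ edges. It contains $0$, and every agent has an edge into it. Put $V_k=\min_{j\in S_k}g_{k,j}$. Applying~\eqref{eq:gap} to an agent with $g_{k+1,i}=0$ and to one of her edges into $S_k$, we find that
\begin{equation}\label{eq:drop}
\delta_k\ge V_k/T_{k+1}.
\end{equation}

\smallskip
{\em Step 2: a shift that makes the gaps monotone.} Let $w_{k_0}=T_{k_0}$ and
$$w_{k+1}=w_k+\delta_k-V_k/T_{k+1}.$$
By~\eqref{eq:drop}, $w_k>0$. For $0\le i\le n$, put $K_{k,i}=g_{k,i}+w_k$, and let
$$U_k=V_k+w_k=\min_{j\in S_k}K_{k,j},\qquad \eps_k=\frac{U_k}{K_{k,0}}\in(0,1].$$
For every edge $(i,j)$ of $H_k$, inequality~\eqref{eq:gap} becomes
\begin{equation}\label{eq:K}
K_{k+1,i}\ge K_{k,i}+\frac{K_{k,j}-U_k}{T_{k+1}} .
\end{equation}
Choosing $j\in S_k$ shows that $K_{k+1,i}\ge K_{k,i}$ for every agent.

We track $M_k$ through the upper bound $Q_k=K_{k,0}/T_k=M_k+w_k/T_k$. Since $K_{k+1,0}=T_{k+1}M_k+w_k-V_k/T_{k+1}$,
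\begin{equation*}
\begin{split}
Q_k-Q_{k+1}&=\frac{Dw_k}{T_kT_{k+1}}+\frac{V_k}{T_{k+1}^2}\\
&\ge\frac{U_k}{T_{k+1}^2}
=\eps_kQ_k\Bigl(\frac1{T_{k+1}}-\frac D{T_{k+1}^2}\Bigr).
\end{split}
\end{equation*}
In particular, $Q_k\le Q_{k_0}=2$. As $\sum_k D/T_{k+1}^2=O(1)$, we also get
\begin{equation}\label{eq:envelope}
M_{k_1}\le Q_{k_1}\le C\exp\Bigl(-\sum_k\frac{\eps_k}{T_{k+1}}\Bigr).
\end{equation}
If $r=1$, then $S_k=\{0\}$ and $\eps_k=1$, so~\eqref{eq:harmonic} finishes the proof. From now on, assume that $r\ge2$.

\smallskip
{\em Step 3: the potential.} Let $\Phi_k=\sum_{i=1}^n\ln K_{k,i}$. For every agent, $K_{k_0,i}=T_{k_0}$ and $K_{k_1,i}\le K_{k_1,0}\le2T_{k_1}$, so
\begin{equation}\label{eq:budget}
\Phi_{k_1}-\Phi_{k_0}\le nL+n\ln2 .
\end{equation}
We show that a small $\eps_k$ forces a large increase of $\Phi$. Take a node $i_0\in S_k$ with $K_{k,i_0}=U_k$ and a shortest path $i_0,i_1,\dots,i_\ell=0$ in $H_k$. Then $0\le\ell\le r-1$, and the nodes of the path are distinct and lie in $S_k$. Put $q_l=K_{k,i_l}/K_{k,i_{l-1}}$ for $1\le l\le\ell$, and $q_l=1$ for $\ell<l\le r-1$. The product of the $q_l$ is $1/\eps_k$.

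Write $T=T_{k+1}>1$. Apply~\eqref{eq:K} to each edge of the path, using $U_k\le K_{k,i_{l-1}}$, and use $K_{k+1,i}\ge K_{k,i}$ for the other agents. This gives
\begin{equation}\label{eq:path}
\Phi_{k+1}-\Phi_k\ge\sum_{l=1}^{r-1}\ln\Bigl(1+\frac{q_l-1}{T}\Bigr).
\end{equation}
Let $\xi=1+nD/(r-1)$. The function $y\mapsto\ln(1-1/T+e^y/T)$ is convex. At $y=\ln\xi$, its slope is $\xi/(T+\xi-1)$, and its value is at least $(\xi-1)/(T+\xi-1)$ because $\ln(1+x)\ge x/(1+x)$. Hence, for all $q>0$,
$$\ln\Bigl(1+\frac{q-1}{T}\Bigr)\ge\frac{\xi-1+\xi\ln(q/\xi)}{T+\xi-1}.$$
We insert this into~\eqref{eq:path} and use $\ln x\le x-1$:
\begin{equation*}
\begin{split}
\Phi_{k+1}-\Phi_k&\ge\frac{nD-\xi\ln(\eps_k\xi^{r-1})}{T_{k+1}+\xi-1}\\
&\ge\frac{nD+\xi}{T_{k+1}+\xi-1}-\frac{\xi^r\eps_k}{T_{k+1}} .
\end{split}
\end{equation*}
Summing over $k$, we obtain from~\eqref{eq:harmonic} and~\eqref{eq:budget} that
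$$\xi^r\sum_k\frac{\eps_k}{T_{k+1}}\ge\frac{(nD+\xi)L}{D}-nL-O(1).$$
So the sum in~\eqref{eq:envelope} is at least $\xi^{1-r}L/D-O(1)=\beta L-O(1)$, as required.
\proofend

On a general schedule the constants no longer matter, and a counting argument is enough.

\medskip
\begin{lemma}\label{lem:threshold}
Under the $r$-hop assumption and~\eqref{eq:series}, $B_{t:0}\to0$.
\end{lemma}

\medskip
\noindent{\em Proof.}
The interval $[2^j,2^{j+1})$ contains at least $N_j-1$ complete windows. Put
$$h_j=\Bigl\lfloor\frac{\max\{N_j-1,0\}}{r\,n^{r-1}}\Bigr\rfloor,\qquad R_j=\rho+d\,2^{j+1}\ge h_j .$$
We claim that
\begin{equation}\label{eq:block}
\|B_{2^{j+1}:2^j}\|\le1-(h_j/R_j)^r .
\end{equation}
We may assume that $h_j\ge1$. Fix an agent $i$. There are at most $n^{r-1}$ possible simple paths from $i$ to $0$ with at most $r$ edges. One of them, say $i=i_0,\dots,i_\ell=0$, thus lies in $H_k$ for at least $rh_j$ of these windows. Split the first $\ell h_j$ such windows into $\ell$ consecutive groups of size $h_j$.

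Let $\bm z_t=B_{t:2^j}\bm 1$, and apply Lemma~\ref{lem:mono}(a) to each window with $M=1$ and $T=R_j$. Every window of the first group raises $F_{\cdot,i_{\ell-1}}$ by at least $1$. Every window of the second group then raises $F_{\cdot,i_{\ell-2}}$ by at least $h_j/R_j$. By induction, $F_{\cdot,i_{\ell-l}}\ge R_j(h_j/R_j)^l$ from the end of the $l$-th group onward. Taking $l=\ell$ gives
$$1-z_{2^{j+1},i}\ge(h_j/R_j)^\ell\ge(h_j/R_j)^r,$$
which proves~\eqref{eq:block}.

Now $a_j\le C(h_j/R_j+2^{-j})$, so~\eqref{eq:dyadic} implies that $\sum_j(h_j/R_j)^r=\infty$. The product of the bounds~\eqref{eq:block} therefore tends to $0$. Since $\|B_{t:0}\|$ is nonincreasing, the lemma follows.
\proofend

\bigskip

\section{The Mean Process}\label{sec:real}

On an adaptive network, the weight that $\bm x_t$ gives to a past signal depends on later graphs, and hence on the signal itself. The fluctuation of $\bm x_t$ then need not be Gaussian or even centered. We bound it along each sample path, in terms of one random variable that measures the total noise received by each agent.

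\medskip
\begin{lemma}\label{lem:noise}
Let $1/2<\theta<1$. For every adaptive network, there is a random variable $Z$, with finite moments of all orders, such that for all $s\le t$,
$$\|\bm x_t-B_{t:s}\bm x_s\|\le\frac{2Z}{1-\theta}\sum_{j=1}^np_{s,j}^{\,\theta-1}.$$
\end{lemma}

\medskip
\noindent{\em Proof.}
Put $W_{t,j}=\sum_{u<t}\eta_{u,j}$ and
$$Z=\sup_{t,j}\,|W_{t,j}|/p_{t,j}^{\,\theta}.$$
The moments of $Z$ are bounded by a standard peeling argument. Given $\mathcal F_t$, the variable $\eta_{t,j}$ is a centered Gaussian of variance at most $\nu d_{t,j}$, where $\nu=\sigma^2+1/\tau_0$. So for every real $\zeta$, the process $\exp(\zeta W_{t,j}-\zeta^2\nu p_{t,j}/2)$ is a nonnegative supermartingale with initial value at most $1$. For $h,R>0$, Ville's maximal inequality with $\zeta=\pm h/(\nu R)$ gives
$$\mathbb P\bigl[\exists t:\ p_{t,j}\le R,\ |W_{t,j}|\ge h\bigr]\le2e^{-h^2/(2\nu R)}.$$
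A union bound over $j$ and over the ranges $\rho2^l\le p_{t,j}<\rho2^{l+1}$ yields
$$\mathbb P[Z>y]\le2n\sum_{l\ge0}\exp\Bigl(-\frac{y^2(\rho2^l)^{2\theta-1}}{4\nu}\Bigr),$$
which is at most $Ce^{-cy^2}$ for $y\ge1$.

Now let $s<t$. By~\eqref{eq:noisy}, the $i$-th coordinate of $\bm x_t-B_{t:s}\bm x_s$ is $\sum_{j=1}^n E_j$, where
$$E_j=\sum_{u=s+1}^{t}c_u(W_{u,j}-W_{u-1,j}),\qquad c_u=\frac{(B_{t:u})_{ij}}{p_{u,j}} .$$
Set $c_{t+1}=0$. By Lemma~\ref{lem:mono}(b), the sequence $c_u$ is nonincreasing. Summation by parts gives
$$E_j=-c_{s+1}W_{s,j}+\sum_{u=s+1}^t(c_u-c_{u+1})W_{u,j}.$$
Since $c_u\le1/p_{u,j}$, we have $|W_{u,j}|\le Zc_u^{-\theta}$ whenever $c_u>0$. The terms with $c_u=0$ vanish. Therefore
$$|E_j|\le Zc_{s+1}p_{s,j}^{\,\theta}+Z\int_0^{c_{s+1}}y^{-\theta}\,dy .$$
As $c_{s+1}\le1/p_{s,j}$, this is at most $2Zp_{s,j}^{\,\theta-1}/(1-\theta)$.
\proofend

\noindent{\em Proof of the first part of Theorem~\ref{thm:threshold}.}
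By Lemma~\ref{lem:threshold}, $B_{t:0}\to0$. By~\eqref{eq:restart}, every $p_{t,j}$ tends to infinity, and $B_{t:s}\to0$ for every fixed $s$. Lemma~\ref{lem:noise} with $\theta=3/4$ then gives
$$\limsup_{t\to\infty}\|\bm x_t\|\le8Z\sum_jp_{s,j}^{-1/4}.$$
Almost surely $Z$ is finite, and then the right side tends to $0$ as $s\to\infty$.
\proofend

\noindent{\em Proof of Theorem~\ref{thm:rate}.}
Every agent receives a signal in every window, so $p_{s,j}\ge c(s+1)$ and the precisions tend to infinity. For $t\ge1$, put $s_l=\min\{2^l-1,t\}$ and write
$$\bm x_t=B_{t:0}\bm x_0+\sum_{l:\,2^l\le t}B_{t:s_{l+1}}\bigl(\bm x_{s_{l+1}}-B_{s_{l+1}:s_l}\bm x_{s_l}\bigr),$$
where $l$ ranges over nonnegative integers. Lemmas~\ref{lem:rate} and~\ref{lem:noise} give
$$\|\bm x_t\|\le Ct^{-\beta}\Bigl(\|\bm x_0\|+Z\sum_{l:\,2^l\le t}2^{l(\beta+\theta-1)}\Bigr).$$
If $\beta<1/2$, we choose $1/2<\theta<1-\beta$, and the sum is bounded. If $\beta\ge1/2$, the sum is $O(t^{\beta+\theta-1})$ for every $\theta\in(1/2,1)$, which gives the exponent $1-\theta$. In both cases we may take $X=C(\|\bm x_0\|+Z)$. The bound on $\mathbb E\,\bm x_t$ is Lemma~\ref{lem:rate} with $s=0$.
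\proofend

We turn to the lower bounds. The next lemma shows that the noise cannot make up for a slow network.

\medskip
\begin{lemma}\label{lem:lower}
Consider a fixed network in which every agent listens at some time to a node other than $0$. Then, for every $\bm x_0$, almost surely $\limsup_t\|\bm x_t\|/\|B_{t:0}\|>0$.
\end{lemma}

\medskip
\noindent{\em Proof.}
Choose $s$ so that every agent has done so before time $s$. The network is fixed, so the $v_{u,j}$ are independent Gaussians. Let $Y$ be the sum of those with $u<s$ and $j>0$. By Gaussian regression, $v_{u,j}=\alpha_{u,j}Y+v'_{u,j}$, where the family $(v'_{u,j})$ is independent of $Y$. The coefficient $\alpha_{u,j}$ is positive if $u<s$ and $j>0$, and zero otherwise.

By~\eqref{eq:noisy}, $\bm x_t=Y\bm b_t+\bm x'_t$, where $\bm b_t\ge\bm 0$ is deterministic and the process $(\bm x'_t)$ is independent of $Y$. Every coordinate of $\bm b_s$ is positive, by the choice of $s$ and because each $B_u$ has a positive diagonal. For $t\ge s$ we have $\bm b_t=B_{t:s}\bm b_s$, so
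$$\|\bm b_t\|\ge c\|B_{t:s}\|\ge c\|B_{t:0}\| .$$
Given $(\bm x'_t)$, at most one value of $Y$ can therefore make $\|\bm x_t\|=o(\|B_{t:0}\|)$. Since $Y$ has a density, this event has probability zero.
\proofend

Both of our networks contain a {\em core} of agents who mostly listen to one another and who sit at distance $r$ from the truth. In the first network, the intermediaries also take turns, so that none of them gets much closer to the truth than the core does.

\medskip
\noindent{\em Proof of Theorem~\ref{thm:sharp}.}
Let layer $0$ consist of the truth, and form layers $1,\dots,r-1$ with $m$ agents each. The remaining agents, of whom there are at least $d$, form the core. In window $k$, the {\em relay} of layer $l\ge1$ is its member numbered $k\bmod m$. The relay of layer $0$ is the truth.

At the first step of a window, the relay of each layer $l\ge1$ listens to the relay of layer $l-1$, and every other agent listens to the relay of layer $r-1$. At every step, we add edges into the core until each agent has outdegree exactly $d$. (This needs loops only if the core has exactly $d$ members.) The $r$-hop assumption holds, and the network can be taken to have period $m\kappa$.

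Let $D=d\kappa$, and let $\bar A$ be the sum of the $A_t$ over one period, divided by $Dm$. We have $B_t=I+(A_t-dI)/(\rho+d(t+1))$, so
\begin{equation}\label{eq:period}
B_{(j+1)m\kappa:\,jm\kappa}=I+\frac{\bar A-I}{j}+O(j^{-2}).
\end{equation}
Put $b=1/(Dm)\le1/2$, so that $\lambda=b^{r-1}/D$. Let $\bm f$ be the positive vector equal to $1$ on the core and to $1-b^l$ on layer $l\ge1$. For $l=0$, this formula gives the value $0$ of the truth.

Over one period, a core agent $i$ directs a fraction $1/D$ of her edges to layer $r-1$ and the rest to the core. Hence $(\bar A\bm f)_i=1-\lambda$. An agent $i$ of layer $l\ge1$ directs a fraction $b$ to layer $l-1$, a fraction $1/D-b$ to layer $r-1$, and the rest to the core. Hence
$$(\bar A\bm f)_i=1-b^l-\lambda+b^r\ge(1-\lambda)(1-b^l),$$
because $\lambda b^l\le b^r$. We conclude that $\bar A\bm f\ge(1-\lambda)\bm f$.

By~\eqref{eq:period}, for all large $j$, the $j$-th period maps $\bm f$ to a vector that is at least $(1-\lambda/j-C/j^2)\bm f$. The finitely many earlier matrices have positive diagonals. All the matrices are nonnegative, so these bounds multiply, and $B_{jm\kappa:0}\bm f\ge c\,j^{-\lambda}\bm f$. Since $\|B_{t:0}\|$ is nonincreasing, $\|B_{t:0}\|\ge c\,t^{-\lambda}$.

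Finally, in each period an agent has $Dm\ge2$ edges, of which at most one leads to the truth. So Lemma~\ref{lem:lower} applies and completes the proof.
\proofend

\noindent{\em Proof of the second part of Theorem~\ref{thm:threshold}.}
By~\eqref{eq:dyadic}, $\sum_ja_j^r<\infty$. Let the core be $\{r,\dots,n\}$. At each time $t_k$, agent $i$ listens to node $\min\{i,r\}-1$. At all other times, each agent listens to one member of the core. (This needs a loop only if $n=r$.) The $r$-hop assumption holds, and $p_{t,i}=\rho+t$.

Let $s=2^J$, with $J$ to be chosen, and let $\bm z_t=B_{t:s}\bm 1$ and $z_{t,0}=0$. Write $\chi_t=1$ if $t$ is one of the $t_k$, and $\chi_t=0$ otherwise. By induction, all core agents share the value $z_{t,r}$, and for $1\le l\le r$,
$$(\rho+t+1)z_{t+1,l}=(\rho+t)z_{t,l}+\chi_tz_{t,l-1}+(1-\chi_t)z_{t,r}.$$
This recursion preserves the order $z_{t,0}\le z_{t,1}\le\dots\le z_{t,r}$. The differences $\Delta_{t,l}=z_{t,r}-z_{t,l}$ are thus nonnegative. They satisfy $\Delta_{t,0}\le1$ and, for $l\ge1$, $\Delta_{s,l}=0$ and
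\begin{equation}\label{eq:diff}
(\rho+t+1)\Delta_{t+1,l}\le(\rho+t)\Delta_{t,l}+\chi_t\Delta_{t,l-1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:core}
z_{t,r}-z_{t+1,r}=\frac{\chi_t\Delta_{t,r-1}}{\rho+t+1}.
\end{equation}

From here on, sequences and their norms are indexed by $j\ge J$. Let $e_l(j)$ be the maximum of $\Delta_{t,l}$ over $2^j\le t<2^{j+1}$. Summing~\eqref{eq:diff} gives
$$e_l(j)\le\sum_{i=J}^j2^{i-j}a_i\,e_{l-1}(i).$$
By~\eqref{eq:young} and H\"older's inequality, for $1\le l\le r-1$,
$$\|e_l\|_{r/l}\le2\,\|a\|_r\,\|e_{l-1}\|_{r/(l-1)},$$
where $r/0=\infty$ and $\|e_0\|_\infty\le1$. By~\eqref{eq:core} and H\"older's inequality again, the total decrease of $z_{t,r}$ over all $t\ge s$ is at most
$$\sum_{j\ge J}a_j\,e_{r-1}(j)\le\|a\|_r\,\|e_{r-1}\|_{r/(r-1)}\le2^{r-1}\sum_{j\ge J}a_j^r .$$
Choose $J$ so that the right side is at most $1/2$. Then $\|B_{t:s}\|\ge1/2$ for all $t\ge s$, and by~\eqref{eq:restart}, $\|B_{t:0}\|$ is bounded away from zero.

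The schedule $t_k=k$ satisfies~\eqref{eq:series}, so our schedule omits at least one time. At that time every agent listens to the core. Lemma~\ref{lem:lower} now gives $\limsup_t\|\bm x_t\|>0$ almost surely, even if every agent starts with the correct mean.
\proofend

\bigskip

\end{document}
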